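\documentclass[]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\de}{\mathrm d}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Sharp Gain of Open-Loop Load Modulation\\ in Lossless Energy Harvesters Driven by Lorentzian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lucente et al.\ proposed to increase the output of a linear energy harvester by varying its load resistance according to a preassigned protocol. We ask how large the gain over the best constant resistance can be when their white noise is replaced by a vibration with a Lorentzian spectral line of quality factor $Q$. For every linear harvester without internal losses, with any number of modes, we prove that nonnegative open-loop protocols gain at most a factor $\sqrt{1+4Q^2}$. This constant is optimal for every $Q$. The lossless spring--magnet--coil model comes within $1/(8Q)$ of it in a strong-coupling limit, so the gain is unbounded. For the lossless model without a spring, at fixed coupling, we find the exact leading coefficient of the optimal power as a nonresonant line becomes narrow. It is reached by periodically opening and closing the circuit. For that model with small losses we prove upper and lower bounds, which meet when either the linewidth or the losses dominate.
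\end{abstract}

\section{Introduction}

Optimal control of a stochastic system usually starts from Pontryagin's principle, which selects candidate protocols through necessary conditions. These conditions may have many solutions, and they do not say how much can be gained by controlling the system at all. To answer that question one needs an inequality valid for every protocol, together with protocols that saturate it.

Vibration energy harvesters are a natural place to ask it. Their performance with a constant load is well understood, for both white~\cite{halvorsen,costanzo} and coloured~\cite{mendez} noise. Lucente, Manacorda, Plati, Sarracino and Baldovin~\cite{lucente} let the load resistance follow an open-loop protocol, that is, one fixed in advance. They derived the Pontryagin equations for a class of linear stochastic systems. For a harvester without a spring, driven by white noise, they reported perturbative solutions that improve on the best constant load.

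Switched loads have also been studied by engineers. Switching in synchrony with the measured motion can raise the output~\cite{guyomar} and shift the resonance~\cite{zhao}. Power electronics can synthesize a reactive load~\cite{bowden}, and the limit for unrestricted causal feedback is known~\cite{scruggs}. A resistor modulated with a fixed phase relative to a harmonic signal acquires an effective reactance~\cite{jaya}. All these schemes use information about the signal, or additional circuitry that stores energy. Among general limits, there are mass laws for broadband excitation~\cite{langley} and recent sum rules for first-order loads with a modulated reactance~\cite{shlivinski}. We know of no earlier result that determines the largest open-loop gain under coloured noise.

In this work the control is the same as in Ref.~\cite{lucente}: a single nonnegative resistance, with no measurement. The vibration is a Lorentzian line of quality factor $Q$, so its phase is unknown and drifts. We show that, over all linear harvesters without internal losses,
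\begin{equation}\label{eq:main}
\sup\ \frac{\text{power of the best protocol}}{\text{power of the best constant load}}=\sqrt{1+4Q^2}\,.
\end{equation}
The gain is therefore not a small correction: it can be as large as one likes. We then solve the narrow-line problem, away from resonance, for the model without a spring, and show that large gains survive small internal losses. Two ideas are borrowed from circuit theory. The upper bound uses Brune's angle condition for positive-real functions~\cite{brune}. The examples use clocked lossless sign inversions to imitate a reactive element, as in Fettweis's switched-capacitor filters~\cite{fettweis}.

Section~\ref{sec:model} defines the model. In Sec.~\ref{sec:global} we derive the upper bound for the whole class. Section~\ref{sec:results} shows that it is sharp and presents the explicit solution. Section~\ref{sec:discussion} discusses the scope of the results, and the appendices contain the longer proofs.

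\section{Energy harvester dynamics}
\label{sec:model}

In the dimensionless units of Ref.~\cite{lucente}, the position $x$ and velocity $v$ of the magnet and the current $I$ obey
\begin{equation}\label{eq:harvester}
\dot x=v\,,\qquad \dot v=-\alpha x-\beta v-I+f\,,\qquad \dot I=v-(\zeta+u)I\,.
\end{equation}
The constants $\alpha,\beta,\zeta\ge0$ are the stiffness, the friction and the coil resistance, and $u(t)$ is the load. We take
$f(t)=\Re[F(t)e^{i\Omega t}]$ with $\Omega>0$. The real and imaginary parts of $F$ are independent stationary Ornstein--Uhlenbeck processes of unit variance and rate $b>0$. The correlation function and the spectrum of $f$ are
\begin{equation}\label{eq:noise}
C(\tau)=e^{-b|\tau|}\cos\Omega\tau\,,\qquad
S(\omega)=\frac{b}{b^2+(\omega-\Omega)^2}+\frac{b}{b^2+(\omega+\Omega)^2}\,.
\end{equation}
All the powers defined below depend on $f$ only through $C$. We set
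\begin{equation}
Q=\frac{\Omega}{2b}\,,\qquad s=b+i\Omega\,,\qquad \chi=\arg s\,,\qquad\text{so that}\qquad \frac1{\cos\chi}=\sqrt{1+4Q^2}\,.
\end{equation}
Since $Fe^{i\Omega t}$ is a two-dimensional Ornstein--Uhlenbeck process, the enlarged system belongs to the affine class considered in Ref.~\cite{lucente}.

More generally, by a \emph{passive harvester} we mean a system
\begin{equation}\label{eq:class}
\dot X=-\big(A_0+u(t)\,ee^T\big)X+g f(t)\,,\qquad I=e\cdot X\,,\qquad A_0+A_0^T\succeq0\,,
\end{equation}
with $A_0$ real, $X,e,g\in\mathbb R^N$, $|e|=1$ and $g\neq0$. We assume that the load sees every mode: no nonzero solution of $\dot X=-A_0X$ has $I\equiv0$. The harvester is \emph{lossless} if $A_0^T=-A_0$. Model~\eqref{eq:harvester} has this form with $X=(\sqrt\alpha\,x,v,I)$, or with $X=(v,I)$ if $\alpha=0$. It is lossless when $\beta=\zeta=0$. For complex vectors the dot product is bilinear, and $\dagger$ denotes the conjugate transpose.

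A \emph{protocol} is a deterministic, locally integrable function $u\ge0$. Starting from $X(0)=0$, the extracted power and the power absorbed from the vibration are
\begin{equation}
P[u]=\limsup_{T\to\infty}\frac1T\int_0^T u\av{I^2}\de t\,,\qquad
W[u]=\limsup_{T\to\infty}\frac1T\int_0^T\av{f\,g\cdot X}\de t\,.
\end{equation}
Any other initial state of finite variance gives the same $P$, since its free motion delivers only finite energy. Let $P^*$ and $W^*$ be the suprema over constant loads $u>0$. The quantity we study is the \emph{gain}
\begin{equation}
G=\Popt/P^*\,,\qquad \Popt=\sup_u P[u]\,.
\end{equation}

The energy balance
\begin{equation}\label{eq:balance}
\frac12\frac{\de}{\de t}|X|^2=f\,g\cdot X-X\cdot A_0X-uI^2
\end{equation}
shows that $P[u]\le W[u]$. It also shows that the propagator $\Phi(t,t')$ of the unforced system has norm at most one. If $u$ is periodic and positive on some interval, the propagator over a period has norm less than one, because the load sees every mode. The stored energy is then bounded, so $P[u]=W[u]$ in a lossless harvester. In particular $P^*=W^*$ in that case.

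For a protocol of period $h$,
\begin{equation}\label{eq:periodic}
W[u]=\frac1h\int_0^h\de t\int_0^\infty\de\tau\;C(\tau)\;g\cdot\Phi(t+\tau,t)g\,.
\end{equation}
The integrand is bounded by $|g|^2e^{-b\tau}$, so we may pass to almost-everywhere limits of the propagator. One such limit is the \emph{open circuit}. After a time $t$ at the load $u=U$, an unforced motion of norm at most one has $|I|\le e^{-Ut}+\|A_0\|/U$. Hence, as $U\to\infty$, the propagator tends to the one obtained by setting $I=0$ and dropping the equation for $I$.

\section{Global optimization}
\label{sec:global}

We first show that every protocol absorbs the same power as a constant complex load lying in a certain sector. We then compare the loads in this sector with the real ones.

\subsection{Constant loads}

For $\Re z>0$, let $y(t,z)=\int_0^te^{-z(t-t')}\Phi(t,t')g\,\de t'$. This is a form of Zadeh's system function~\cite{zadeh}, whose time average is also used in Ref.~\cite{shlivinski}. It satisfies
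\begin{equation}\label{eq:y}
\dot y=-(z+A_0+u\,ee^T)y+g\,,\qquad |y|\le\frac{|g|}{\Re z}\,,\qquad \av{f(t)X(t)}=\Re y(t,s)\,.
\end{equation}
A constant load therefore absorbs $\Re Y(u)$, where $Y(Z)=g\cdot(s+A_0+Zee^T)^{-1}g$. Put $R=(s+A_0)^{-1}$ and $Z_0=1/(e\cdot Re)$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:mobius}
Y(Z)=\frac{Z_0\,Y(0)+Z\,Y(\infty)}{Z_0+Z}\,,\qquad Y(\infty)=g\cdot Rg-Z_0\,(g\cdot Re)(e\cdot Rg)\,.
\end{equation}

A function is \emph{positive real} if it is analytic on $\Re z>0$, has nonnegative real part there, and is real for real $z$. Brune's angle condition~\cite{brune} states that the value of such a function at $s$ lies in the closed sector
\[
\cS=\{re^{i\tau}:\ r\ge0,\ |\tau|\le\chi\}\,.
\]
(By the Schwarz--Pick lemma, a nonzero positive-real function cannot increase the hyperbolic distance from the positive axis.)

If $A$ and $a\ne0$ are real and $A+A^T\succeq0$, then $a\cdot(z+A)^{-1}a$ is positive real. Indeed, with $w=(z+A)^{-1}a$, its real part is $\Re w^\dagger(z+A)w>0$. It follows that $W^*>0$ and that
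\begin{equation}\label{eq:sector}
Y(0),\,Y(\infty)\in\cS\,,\qquad Z_0\in\cS\setminus\{0\}\,.
\end{equation}

\subsection{The effective load of a protocol}

\begin{lemma}\label{lem:effective}
For every passive harvester and every protocol, there is $Z\in\cS\cup\{\infty\}$ such that $W[u]=\Re Y(Z)$.
\end{lemma}

\begin{proof}
Choose times $T_j\to\infty$ that realize the upper limit defining $W[u]$. By~\eqref{eq:y} and Montel's theorem, along a subsequence the averages $T_j^{-1}\int_0^{T_j}y(t,z)\,\de t$ converge locally uniformly. The limit $m(z)$ is analytic, is real for real $z$, and satisfies $W[u]=\Re g\cdot m(s)$.

Average the differential equation in~\eqref{eq:y}. The derivative drops out and the load term is parallel to $e$, so
\begin{equation}\label{eq:averaged}
g-(z+A_0)\,m(z)=V(z)\,e
\end{equation}
for an analytic scalar function $V$. Next,
\[
\frac12\frac{\de}{\de t}|y|^2\le\Re g\cdot y-\Re y^\dagger(z+A_0)y\,.
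\]
The quadratic form on the right is convex, so Jensen's inequality gives $\Re g\cdot m\ge\Re m^\dagger(z+A_0)m$. With $J=e\cdot m$, Eq.~\eqref{eq:averaged} turns this into
\[
\Re\big[V(z)\overline{J(z)}\,\big]\ge0\,.
\]

If $J\equiv0$, Eq.~\eqref{eq:averaged} gives $V(s)=Z_0\,e\cdot Rg$, and hence $g\cdot m(s)=Y(\infty)$. Otherwise $V/J$ is meromorphic with nonnegative real part. It therefore has no poles and is positive real. Its value $Z$ at $s$ lies in $\cS$, and Eq.~\eqref{eq:averaged} reads $(s+A_0+Zee^T)m(s)=g$. Thus $g\cdot m(s)=Y(Z)$.
\end{proof}

\subsection{How far can the stationary optimum be from the global one?}

The map~\eqref{eq:mobius} sends $\cS$ onto a lens bounded by two circular arcs, much as in the theory of bounds for composite media~\cite{milton}. The constant loads trace the middle arc of the lens. The following inequality compares the lens with that arc. It is proved in Appendix~\ref{app:lens}.

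\begin{lemma}\label{lem:lens}
Let $p,q\in\cS$, $Z_0\in\cS\setminus\{0\}$ and $Y(Z)=(Z_0p+Zq)/(Z_0+Z)$. Then
\[
\cos\chi\;\Re Y(Z)\le\sup_{u>0}\Re Y(u)\qquad\text{for all } Z\in\cS\cup\{\infty\}\,.
\]
\end{lemma}

Equations~\eqref{eq:mobius} and~\eqref{eq:sector} and the two lemmas give our first result.

\begin{theorem}\label{thm:upper}
For every passive harvester driven by the noise~\eqref{eq:noise}, and every protocol,
\[
P[u]\le W[u]\le\sqrt{1+4Q^2}\;W^*.
\]
In particular, every lossless harvester has $G\le\sqrt{1+4Q^2}$.
\end{theorem}

The protocol need not be periodic, bounded or close to a constant. The bound does not depend on the number of modes.

\section{Results}
\label{sec:results}

\subsection{Protocols that saturate the bound}

Lemma~\ref{lem:effective} leaves room for a resistor to act as a purely reactive load. We now show that it can. Short-circuiting a lossless coil for half an electromechanical oscillation reverses the velocity of the magnet. At strong coupling this costs almost no energy, whatever the state of the magnet, so no measurement is needed.

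\begin{theorem}\label{thm:sharp}
Fix $Q>0$. The supremum of $G$ over lossless harvesters equals $\sqrt{1+4Q^2}$, and $N=3$ suffices. For model~\eqref{eq:harvester} with $\beta=\zeta=0$, the supremum over $\alpha$ and $\Omega$ at this $Q$ satisfies
\begin{equation}\label{eq:source}
\sqrt{1+4Q^2}-\frac1{8Q}\;<\;Q+\sqrt{Q^2+\tfrac14}\;\le\;\sup G\;\le\;\sqrt{1+4Q^2}\,.
\end{equation}
\end{theorem}

\begin{proof}
Rescaling time changes neither $G$ nor $Q$, so we take $s=e^{i\chi}$. For $\kappa\in\{0,1\}$ and $\omega,\theta>0$, consider the lossless harvester
\begin{equation}\label{eq:example}
\dot X_1=\omega v+\frac\kappa\omega f\,,\qquad \dot v=-\omega X_1-\theta I+f\,,\qquad \dot I=\theta v-uI\,.
\end{equation}
For $\kappa=0$ it is a rescaling of model~\eqref{eq:harvester} with $\alpha=\omega^2/\theta^2$. For $\kappa=1$ the vibration also moves the anchor of the spring. We will let $\theta\to\infty$ and then $\omega\to\infty$.

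\emph{Constant loads.} Solving the linear system gives
\[
\omega^2Y(u)=\cY\!\left(\frac{s}{\omega^2}+\frac{\theta^2}{\omega^2(s+u)}\right),\qquad \cY(\rho)=\frac{s+\kappa^2\rho}{1+s\rho}\,.
\]
In the stated limit, the range of the argument for $u\in[0,\infty]$ converges to $[0,\infty]$ on the Riemann sphere. The pole $-1/s$ is not in this set, so
\begin{equation}\label{eq:constlimit}
\omega^2P^*\longrightarrow\max_{\rho\in[0,\infty]}\Re\cY(\rho)\,.
\end{equation}

\emph{Switched loads.} Fix $0<r<1$ and a period $h$. Set $u=0$ on two intervals of length $\pi/\theta$, starting at $0$ and at $(1+r)h/2$, and $u=U$ during the rest of the period. For these protocols $P=W$. Let $U\to\infty$ and then $\theta\to\infty$. The propagator across each short circuit tends to $\mathrm{diag}(1,-1,-1)$. Between short circuits $I=0$, and $v+iX_1$ rotates with angular velocity $\omega$.

Let $\sigma(t)$ be the $h$-periodic function equal to $1$ on $(0,(1+r)h/2)$ and to $-1$ on the rest of the period. Its mean is $r$. Along a limiting free motion, $w=\sigma v+iX_1$ is continuous and satisfies $\dot w=i\omega\sigma w$. The kernel in~\eqref{eq:periodic} therefore tends to
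\[
\Re\left[\Big(\sigma(t+\tau)-\frac{i\kappa}\omega\Big)\exp\Big(i\omega\int_t^{t+\tau}\!\sigma\Big)\Big(\sigma(t)+\frac{i\kappa}\omega\Big)\right].
\]
Now let $h\to0$. We have $\int_t^{t+\tau}\sigma=r\tau+O(h)$ uniformly, so the exponential may be replaced by $e^{i\omega r\tau}$. An integration by parts in $\tau$ then replaces $\sigma(t+\tau)$ by $r$, with error $O(h)$. The average over $t$ replaces $\sigma(t)$ by $r$. Hence
\[
W\longrightarrow\Big(r^2+\frac{\kappa^2}{\omega^2}\Big)\int_0^\infty C(\tau)\cos(\omega r\tau)\,\de\tau
=\Big(r^2+\frac{\kappa^2}{\omega^2}\Big)\Re\frac{s}{s^2+\omega^2r^2}\,.
\]
Taking $r=\nu/\omega$, we conclude that for all $\omega>\nu>0$
\begin{equation}\label{eq:switchlimit}
\liminf_{\theta\to\infty}\ \omega^2\Popt\ \ge\ \Re\cY(s/\nu^2)\,.
\end{equation}

\emph{Comparison.} Let $\kappa=1$. Then $|\cY(\rho)|=1$ for real $\rho$ and $\cY(1)=1$, so the maximum in~\eqref{eq:constlimit} is $1$. With $\nu=1$, the right side of~\eqref{eq:switchlimit} is $2s/(1+s^2)=1/\cos\chi$. Together with Theorem~\ref{thm:upper}, this proves the first claim.

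Let $\kappa=0$. Then $\cY(\rho)=1/(\bar s+\rho)$, whose real part is at most $1/(2\sin\chi)$ for real $\rho$. If $\chi>\pi/6$, choose $\nu^{-2}=2\sin\chi-1$. This gives
\[
\Re\cY(s/\nu^2)=\frac{\cos\chi}{4\sin\chi\,(1-\sin\chi)}\,,\qquad\text{hence}\qquad
\sup G\ge\frac{1+\sin\chi}{2\cos\chi}=Q+\sqrt{Q^2+\tfrac14}\,.
\]
If $\chi\le\pi/6$, the last expression is less than one and there is nothing to prove. The first inequality in~\eqref{eq:source} is $\sqrt{Q^2+1/4}-Q<1/(8Q)$.
\end{proof}

In physical terms, the rapid reversals multiply the mass of the magnet by $1/r^2$. The duty cycle thus moves the resonance of the device onto the spectral line.

\subsection{An explicit solution: the case $\alpha=0$}

Theorem~\ref{thm:sharp} lets the device vary and excludes losses. We now fix the coupling and allow small losses. We take $\alpha=0$, the case treated explicitly in Ref.~\cite{lucente}. The short-circuit resonance is then at frequency $1$, and we assume $\Omega\ne1$.

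Suppose first that $\beta=\zeta=0$ and $f=0$. A short circuit of duration $\pi$ takes $(v,0)$ exactly to $(-v,0)$. We call it a \emph{flip}. An open circuit keeps $v$ constant, and we call it a \emph{pause}. A cycle of $n$ consecutive flips and one pause resonates with the vibration if its length is $\pi m/\Omega$, where $m$ is an integer with the parity of $n$. Let $m_n$ be the smallest such integer with $m_n>n\Omega$, and define
\begin{equation}\label{eq:defs}
T_n=\frac{\pi m_n}{\Omega}\,,\qquad a_n=\frac\pi2(m_n-n\Omega)\,,\qquad
\mu_n=\frac{2\sin a_n}{\pi m_n|1-\Omega^2|}\,,\qquad
\delta_n=\beta+(\zeta-\beta)\frac{n\pi}{2T_n}\,.
\end{equation}
Here $0<a_n\le\pi$, and the pause lasts $2a_n/\Omega$. The number $\mu_n$ is the Fourier amplitude at $\Omega$ of the free motion with unit speed in the pauses. The number $\delta_n$ is the rate at which small losses damp that motion. Since $\mu_n\to0$, the maxima below exist.

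\begin{theorem}\label{thm:explicit}
Let $\alpha=0$. Fix $\Omega\neq1$, $b'>0$ and $\beta',\zeta'\ge0$, and put $(b,\beta,\zeta)=\epsilon\,(b',\beta',\zeta')$. As $\epsilon\to0$,
\begin{equation}\label{eq:Pstar}
P^*\longrightarrow\frac1{2\Omega|1-\Omega^2|}\,,
\end{equation}
whereas
\begin{equation}\label{eq:sandwich}
\max_n\frac{\mu_n^2}{\big(\sqrt{\delta_n}+\sqrt{b+\delta_n}\big)^2}-o(\epsilon^{-1})\ \le\ \Popt\ \le\ \max_n\frac{\mu_n^2}{b+\delta_n}+o(\epsilon^{-1})\,.
\end{equation}
If $\beta',\zeta'>0$, then also
\begin{equation}\label{eq:lossbound}
\Popt\le\max_n\frac{\mu_n^2}{4\delta_n}+o(\epsilon^{-1})\,.
\end{equation}
If $\beta=\zeta=0$, then $\Popt\ge\max_n\mu_n^2/b$ for every $b>0$, and $b\Popt\to\max_n\mu_n^2$ as $b\to0$.
\end{theorem}

Equation~\eqref{eq:Pstar} and the lower bounds are proved in Appendix~\ref{app:lower}, and the upper bounds in Appendix~\ref{app:upper}.

Unless $\Omega$ is an odd integer, we have $\mu_1>0$, and the gain is of exact order $1/\epsilon$. The leading coefficient of the lower bound in~\eqref{eq:sandwich} meets that of the upper bound as $\beta',\zeta'\to0$. It meets that of~\eqref{eq:lossbound} as $b'\to0$. In both regimes the periodic cycles are asymptotically optimal among all protocols. At $\Omega=3,5,\dots$ every $\mu_n$ vanishes, and no protocol extracts a power of order $1/\epsilon$.

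For $\Omega<1$ the largest $\mu_n$ is $\mu_1$. To see this, note that $m_1=1$ and $a_1<\pi/2$. If $n\le m_n$, then $\sin a_n=|\sin na_1|\le m_n\sin a_1$. If $n>m_n$, then $a_n<m_na_1$, so $\sin a_n\le m_n\sin(a_n/m_n)\le m_n\sin a_1$. The lossless harvester therefore has
\begin{equation}
G\sim\frac{16\cos^2(\pi\Omega/2)}{\pi^2(1-\Omega^2)}\;Q\qquad(Q\to\infty,\quad 0<\Omega<1\text{ fixed}).
\end{equation}
Above resonance, longer runs of flips can be better. At $\Omega=3/2$, for instance, the largest $\mu_n$ is $\mu_2$.

The gain is already large at moderate $Q$. Take $\beta=\zeta=0$, $\Omega=1/2$ and $Q=25$, so that $b=0.01$. Theorem~\ref{thm:explicit} gives $\Popt\ge32/(9\pi^2b)>36$. For $|s|<1$, the function $Y(u)=(s+u)/(s^2+us+1)$ maps the real line into a circle of radius $1/[2\Omega(1-|s|^2)]$, whose centre has real part $-b/(1-|s|^2)$. Hence $P^*<4/3$ and $G>27$. Theorem~\ref{thm:upper} gives $G<50.1$.

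\section{Discussion}
\label{sec:discussion}

For lossless linear harvesters driven by a Lorentzian line, the largest gain from open-loop modulation of the load is exactly $\sqrt{1+4Q^2}$. The reason is that a modulated resistor can absorb no more than a passive impedance, while a switch can imitate a reactive one by using the energy storage already present in the device. The protocols that achieve this alternate between short and open circuit. They are far from the stationary optimum, around which Ref.~\cite{lucente} expands.

The results have three limitations. First, the exact constant is reached by a device in which the vibration also acts on the spring. When it acts on the magnet alone, Eq.~\eqref{eq:source} leaves a gap smaller than $1/(8Q)$. Second, for harvesters with large losses, Theorem~\ref{thm:upper} compares protocols with the power absorbed at constant load, and we have not determined the largest gain in extracted power. The electromagnetic device quoted in Ref.~\cite{lucente}, with $\zeta=4.74$, is of this kind. Piezoelectric devices, where $u$ is a conductance and $\zeta$ is a small leakage, are closer to the regime of our examples. Third, the upper bounds use the fact that $u$ is deterministic, and they do not cover feedback.

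\appendix

\section{The lens inequality}
\label{app:lens}

We prove Lemma~\ref{lem:lens}. The cases $p=q$ and $Z\in\{0,\infty\}$ are immediate. Otherwise, scale $p$ and $q$ so that $(q-p)/2=\sin\phi-i\cos\phi$. The claim is invariant under complex conjugation and under $(p,q,Z_0,Z)\mapsto(q,p,1/Z_0,1/Z)$. We may therefore assume $0\le\phi\le\pi/2$. Then
\[
\Re Y(Z)=M+\sin\phi\,\Re w+\cos\phi\,\Im w\,,\qquad w=\frac{Z-Z_0}{Z+Z_0}\,,\qquad M=\Re\frac{p+q}2\,.
\]
Since $p,q\in\cS$,
\begin{equation}\label{eq:M}
M\ge\tfrac12\cot\chi\,\big(|\Im p|+|\Im q|\big)\ge\cot\chi\cos\phi\,.
\end{equation}

As $Z$ runs along the ray $\arg(Z/Z_0)=\tau$, the point $w$ runs along the arc
\[
w=\frac{\sin\psi+i(\cos\psi-\cos\tau)}{\sin\tau}\,,\qquad|\psi|<|\tau|\,,
\]
or along $(-1,1)$ if $\tau=0$. On the arc, $\Re Y-M=[\cos(\psi-\phi)-\cos\phi\cos\tau]/\sin\tau$. The supremum of $\Re Y$ on the ray is therefore $M+H(\tau)$, where
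\[
H(\tau)=\begin{cases}
(1-\cos\phi\cos\tau)/\sin\tau\,,&\phi<\tau<\pi\,,\\
\sin\phi\,,&\phi-\pi\le\tau\le\phi\,,\\
(1+\cos\phi\cos\tau)/|\sin\tau|\,,&-\pi<\tau<\phi-\pi\,.
\end{cases}
\]
The function $H$ is continuous. It is nondecreasing on $(\phi-\pi,\pi)$, because $H'=(\cos\phi-\cos\tau)/\sin^2\tau$ for $\tau>\phi$. The real loads correspond to the angle $\gamma=-\arg Z_0$. It remains to prove that
\begin{equation}\label{eq:goal}
\cos\chi\,[M+H(\tau)]\le M+H(\gamma)\qquad\text{whenever }|\gamma|\le\chi,\quad|\tau-\gamma|\le\chi\,.
\end{equation}

\emph{The case $\tau\le\phi$.} We have $M\ge0$ and $H(\gamma)\ge\sin\phi$, so it suffices to show that $\cos\chi\,H(\tau)\le\sin\phi$. This is clear if $\tau\ge\phi-\pi$. If $\tau<\phi-\pi$, then $\cos\tau<-\cos\phi$ and $\pi/2<|\tau|\le2\chi<\pi$. Hence
\[
\cos\chi\,H(\tau)\le\cos\chi\,\frac{\sin^2\phi}{\sin2\chi}=\frac{\sin^2\phi}{2\sin\chi}\le\sin\phi\,.
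\]

\emph{The case $\tau>\phi$.} If $\gamma<\min(\phi,\chi)$, raise $\gamma$ to that value, which leaves $H(\gamma)$ unchanged. Then raise $\tau$ to $\gamma+\chi$, and lower $M$ to the bound in~\eqref{eq:M}. These changes can only make~\eqref{eq:goal} harder to satisfy. Write $\tilde H=\sin\chi\,(M+H)$. For positive $\tau\ge\phi$,
\[
\tilde H(\tau)=\frac{\sin\chi+\cos\phi\,\sin(\tau-\chi)}{\sin\tau}\,.
\]
Two possibilities are left.

If $\phi\le\gamma\le\chi$, put $a=\tan(\chi/2)$ and $c=\tan(\gamma/2)$. Then
\[
\tilde H(\gamma+\chi)\le\frac{\sin\chi+\sin\gamma}{\sin(\chi+\gamma)}=1+\frac{2ac}{1-ac}\,,\qquad
\tilde H(\gamma)\ge\frac{\sin\chi-\sin(\chi-\gamma)}{\sin\gamma}=\cos\chi\left(1+\frac{2ac}{1-a^2}\right).
\]
(For $\gamma=\phi=0$, one has $\tilde H(0)=\cos\chi$ directly.) Since $c\le a$, this proves~\eqref{eq:goal}.

If $\gamma=\chi<\phi<2\chi$, then $0<\phi-\chi<\phi/2$, and
\[
\cos\chi\,\tilde H(2\chi)=\cos^2(\phi/2)\le\cos(\phi-\chi)=\tilde H(\chi)\,.
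\]
This completes the proof.\qed

\section{Constant and switched loads for $\alpha=0$}
\label{app:lower}

\subsection{Constant loads}

Here $Y(u)=(s+\zeta+u)/[(s+\beta)(s+\zeta+u)+1]$. As $\epsilon\to0$, its pole in $u$ tends to $-i(\Omega-1/\Omega)$, which is not in $[0,\infty]$. Hence, uniformly in $u\ge0$,
\[
\Re Y(u)\longrightarrow\frac{u}{(1-\Omega^2)^2+\Omega^2u^2}\,.
\]
The maximum of the limit is $1/(2\Omega|1-\Omega^2|)$, reached at $u=|1-\Omega^2|/\Omega$. At this fixed load the covariance stays bounded, so $W-P=O(\epsilon)$. Since $P^*\le W^*$, Eq.~\eqref{eq:Pstar} follows.

\subsection{Switching without losses}

Fix $n$ with $\mu_n>0$ and write $T=T_n$. We use the $T$-periodic protocol equal to $u_1\ge0$ on the closed phase $[0,n\pi]$ and to $U$ on $(n\pi,T)$. We always let $U\to\infty$ first.

Let $v_n(t)=\cos t$ on $[0,n\pi]$ and $v_n(t)=(-1)^n$ on $[n\pi,T]$, and extend it by $v_n(t+T)=(-1)^nv_n(t)$. Since $e^{i\Omega T}=(-1)^n$, the function $v_ne^{i\Omega t}$ is $T$-periodic. Moreover $v_n$ is $C^1$, and $\ddot v_n+v_n$ equals $v_n$ in the pauses and zero elsewhere. Two integrations by parts give
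\begin{equation}\label{eq:fourier}
\left|\int_0^Tv_ne^{i\Omega t}\de t\right|=\frac1{|1-\Omega^2|}\left|\int_{n\pi}^Te^{i\Omega t}\de t\right|=\frac{2\sin a_n}{\Omega|1-\Omega^2|}=\mu_nT_n\,.
\end{equation}

Let $\beta=\zeta=u_1=0$, so that $P=W$. The limiting kernel $g\cdot\Phi(t,t')g$ equals $v_n(t)v_n(t')$, plus the term $\dot v_n(t)\dot v_n(t')$ when $t$ and $t'$ lie in the same closed phase. The extra term contributes $\av{(\int_0^{n\pi}\dot v_nf\,\de t)^2}/(2T)\ge0$ to~\eqref{eq:periodic}. If $v_n=\sum_lc_le^{i\omega_lt}$, the first term contributes $\frac12\sum_l|c_l|^2S(\omega_l)$. Keeping only the frequencies $\pm\Omega$, we obtain $\Popt\ge\mu_n^2S(\Omega)\ge\mu_n^2/b$ for every $b>0$.

\subsection{Switching with losses}

Now take $u_1=2Tk/(n\pi)$, where $k=\epsilon k'$ and $k'>0$ is fixed. We count only the energy extracted in the closed phases. The propagator across each closed phase is a strict contraction that does not depend on $U$. By dominated convergence, the covariance in the periodic regime tends to its open-circuit value as $U\to\infty$.

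In that limit $I(jT)=0$, and $V_j=(-1)^{nj}v(jT)$ obeys a scalar recursion. Expanding the propagator over one period in $\epsilon$ gives
\[
V_{j+1}=\varrho\,V_j+\eta_j\,,\qquad\varrho=1-(\delta_n+k)T+O(\epsilon^2)\,,\qquad
\eta_j=\int_{jT}^{(j+1)T}\big[v_n(t)+O(\epsilon)\big]f(t)\,\de t\,.
\]
The errors are deterministic and uniform in $j$. The first-order term in $\varrho$ is $-\int_0^T[\beta v_n^2+(\zeta+u_1)\dot v_n^2]\,\de t$. By~\eqref{eq:noise} and~\eqref{eq:fourier},
\[
\av{\eta_j\eta_l}=e^{-bT|j-l|}\big[\mu_n^2T^2+O(\epsilon)\big]
\]
uniformly in $j$ and $l$. Summing the geometric series, we find the stationary variance
\[
\av{V^2}=\big[\mu_n^2T^2+O(\epsilon)\big]\frac{1+\varrho e^{-bT}}{(1-\varrho^2)(1-\varrho e^{-bT})}
=\frac{\mu_n^2\,[1+O(\epsilon)]}{(k+\delta_n)(k+\delta_n+b)}\,.
\]
During the $j$th closed phase, $I=\pm V_j\sin(t-jT)$ up to an error of root mean square $O(1)$. Therefore
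\[
\Popt\ge\frac{u_1n\pi}{2T}\av{V^2}[1+O(\epsilon)]=\frac{k\,\mu_n^2\,[1+O(\epsilon)]}{(k+\delta_n)(k+\delta_n+b)}\,.
\]
The choice $k=\sqrt{\delta_n(\delta_n+b)}$ gives the lower bound in~\eqref{eq:sandwich}. If $\delta_n=0$, the harvester is lossless and the previous subsection applies.\qed

\section{Upper bounds for $\alpha=0$}
\label{app:upper}

To extract a power of order $1/\epsilon$, the harvester must store a large energy and lose very little of it per cycle. Such motions consist of flips and pauses. We first optimize over them, and then pass to arbitrary protocols. Until the last paragraph we assume $\beta',\zeta'>0$, and we write
\[
\delta_n'=\delta_n/\epsilon\,,\qquad\Lambda=\max_n\mu_n^2/\delta_n'\,,\qquad c_0=\min(\beta',\zeta')\,.
\]
The constants $C_1$ and $C_2$ below depend only on $\Omega,\beta',\zeta'$.

\subsection{The best arrangement of flips}

An \emph{ideal motion} is a function $v=\cos\varphi(t)$ with $\varphi$ continuous and of the following kind. On finitely many nonoverlapping intervals of length $\pi$ (the flips), $\varphi$ increases at unit speed. Elsewhere (the pauses), it is locally constant and a multiple of $\pi$.

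\begin{lemma}\label{lem:ideal}
For every ideal motion and every $L>0$,
\[
\left|\int_0^Lv\,e^{i\Omega t}\de t\right|\le\sqrt{\Lambda LD}+C_1\,,\qquad D=\int_0^L\big[\beta'v^2+\zeta'(1-v^2)\big]\de t\,.
\]
\end{lemma}

\begin{proof}
Remove any incomplete flips at the two ends of the window. This changes the integral by at most $2\pi$ and does not increase $L$ or $D$. Integrating by parts as in~\eqref{eq:fourier}, and choosing the constant $\psi_0$ suitably, we obtain
\[
|1-\Omega^2|\left|\int_0^Lv\,e^{i\Omega t}\de t\right|\le E+2\Omega\,,\qquad
E=\int_{\rm pauses}\cos\psi\,\de t\,,\qquad\psi(t)=\Omega t+\psi_0-\varphi(t)\,.
\]
Keep $\psi_0$, $\varphi(0)$ and the number of flips fixed, and move the flips inside the window so as to maximize $E$. A maximum exists by compactness, and $D$ does not change.

Group adjacent flips into maximal runs. Let $\psi_-$ and $\psi_+$ be the values of $\psi$ at the start and at the end of a run. For a run of $n$ flips, $\psi_+-\psi_-=n\pi(\Omega-1)$. Since $\dot\psi=\Omega$ in the pauses,
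\[
\Omega E=\sin\psi(L)-\sin\psi(0)+\sum_{\rm runs}(\sin\psi_--\sin\psi_+)\,.
\]
Each term of the sum is at most $2$. Call a run \emph{neutral} if $\psi_+\equiv\psi_-$ modulo $2\pi$. The term of a neutral run is zero. Call a run \emph{active} if it is not neutral and touches neither end of the window.

An active run can be translated slightly in either direction without changing any other term. Its own term is a nonzero sinusoid in the translation, so it must be at its maximum. This means that $\psi_-\equiv a$ and $\psi_+\equiv-a$ modulo $2\pi$, for some $a\in(0,\pi)$. The relation $-2a\equiv n\pi(\Omega-1)$ forces $a=a_n$. By~\eqref{eq:fourier}, the term equals $2\sin a_n=\Omega|1-\Omega^2|\mu_nT_n$.

Consider two consecutive active runs, of sizes $n$ and $n'$. Between them $\psi$ goes from $-a_n$ to $a_{n'}$ modulo $2\pi$. Neutral runs do not change $\psi$ modulo $2\pi$, and $0<a_n+a_{n'}<2\pi$. The pauses between the two runs therefore last at least $(a_n+a_{n'})/\Omega$ in total.

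Omit the first and last active runs, and let $n_j$ be the sizes of the others. We can assign to each of these a pause time $2a_{n_j}/\Omega=T_{n_j}-\pi n_j$, with no time assigned twice. Hence $\sum_jT_{n_j}\le L$ and $\sum_j\delta'_{n_j}T_{n_j}\le D$. By the Cauchy--Schwarz inequality, $\sum_j\mu_{n_j}T_{n_j}\le\sqrt{\Lambda LD}$. At most four nonzero terms of the sum over runs have been left out, so the lemma follows.
\end{proof}

\subsection{Nearly conservative motions}

For a protocol on $[0,L]$, let $\Phi(t)$ be the propagator from time $0$ with $\beta=\zeta=0$. Define
\[
c=\int_0^Le^{i\Omega t}\Phi^Tg\,\de t\,,\qquad
\cD=\int_0^L\Phi^T\,\mathrm{diag}(\beta',\zeta')\,\Phi\,\de t\,,\qquad
\cH=\int_0^Lu\,\Phi^Tee^T\Phi\,\de t\,.
\]
The energy balance gives $2\cH=1-\Phi(L)^T\Phi(L)$ and $\cD\succeq c_0L(1-2\cH)$. Consequently
\begin{equation}\label{eq:coercive}
\cN:=\cD+K\cH\succeq c_0L\qquad\text{for }K\ge2c_0L\,.
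\end{equation}

\begin{lemma}\label{lem:matrix}
For each fixed $L\ge1$, we have $\displaystyle\limsup_{K\to\infty}\,\sup_u\,c^\dagger\cN^{-1}c\le\Lambda L+C_2$.
\end{lemma}

\begin{proof}
Take $K_j\to\infty$ and protocols $u_j$ that realize the upper limit, and put $w_j=\cN_j^{-1}c_j$. By~\eqref{eq:coercive}, we may pass to a subsequence along which $c_j,\cD_j,\cH_j,w_j$ converge to $c,\cD,\cH,w$. Since $K_jw_j^\dagger\cH_jw_j\le w_j^\dagger c_j$ is bounded, $\cH w=0$. Also,
\[
c_j^\dagger\cN_j^{-1}c_j=2\Re w_j^\dagger c_j-w_j^\dagger\cN_jw_j\,,
\]
so the upper limit is at most $B=2\Re w^\dagger c-w^\dagger\cD w$. We distinguish the three possible ranks of the real $2\times2$ matrix $\cH$.

If $\cH$ is invertible, then $w=0$ and $B=0$.

If $\cH=0$, then $\det\Phi_j(L)=\exp(-\int u_j)$ tends to $1$. Thus $\int u_j\to0$, and $\Phi_j$ converges uniformly to a rotation with unit frequency. Since $\Omega\ne1$, the vector $c$ is bounded independently of $L$. So is $B\le|c|^2/(c_0L)$.

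Otherwise the kernel of $\cH$ is spanned by a real unit vector $X_0$. Then $B\le|c\cdot X_0|^2/D$, where $D=X_0\cdot\cD X_0\ge c_0L$. Let $(v_j,I_j)=\Phi_jX_0$. The norm of this motion is nonincreasing and $X_0\cdot\cH_jX_0\to0$, so $v_j^2+I_j^2\to1$ uniformly. Since $\dot v_j=-I_j$ is bounded, a subsequence of $v_j$ converges uniformly to some $v$, and $|I_j|\to\sqrt{1-v^2}$ uniformly.

On any compact interval where $|v|<1$, the continuous function $I_j$ has a constant sign for large $j$. Hence $\dot v=\pm\sqrt{1-v^2}$ there, with a fixed sign. Each component of $\{|v|<1\}$ is therefore a flip, possibly cut by an end of the window, and $v$ is an ideal motion on $[0,L]$. Lemma~\ref{lem:ideal} now gives
\[
B\le\big(\sqrt{\Lambda L}+C_1/\sqrt{c_0L}\big)^2\le\Lambda L+C_2\,.\qedhere
\]
\end{proof}

\subsection{Arbitrary protocols}

Fix $L\ge1$ and $\lambda,\eta>0$. In the following estimate the linewidth may be any number that is $O(\epsilon)$. We include zero, which means that $F$ is constant in time. For a block of length $L$, define
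\[
\mathcal B=\int_{\rm block}\av{fv-\lambda(\beta v^2+\zeta I^2)-\eta\,uI^2}\de t\,.
\]
We claim that, uniformly over protocols and blocks,
\begin{equation}\label{eq:block}
\epsilon\,\mathcal B\le\frac{\Lambda L+C_2}{4\lambda}+o(1)\qquad(\epsilon\to0)\,.
\end{equation}

Shift the block to $[0,L]$, absorbing a phase into $F$. Let $X_0$ be the random state at its start, and put $\xi=\epsilon X_0$ and $\ell^2=1+\av{|\xi|^2}$. The implied constants below may depend on $L,\lambda,\eta$, but not on $u$ or on the block.

The difference $\Delta=X-\Phi X_0$ starts at zero. It solves the lossless equation with the force $r=gf-\mathrm{diag}(\beta,\zeta)X$, whose root mean square is $O(\ell)$. By the energy balance,
\[
|\Delta(t)|\le\int_0^L|r|\,\de t\,,\qquad\int_0^Lu\,(e\cdot\Delta)^2\de t\le\Big(\int_0^L|r|\,\de t\Big)^2.
\]
Moreover, $f(t)-\Re[F(0)e^{i\Omega t}]$ has root mean square $O(\sqrt\epsilon)$. Put $p=\Re[F(0)c]$. Using also $I^2\ge\frac12(e\cdot\Phi X_0)^2-(e\cdot\Delta)^2$, we obtain
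\begin{align*}
\epsilon\int_0^L\av{fv}\de t&=\av{p\cdot\xi}+O(\sqrt\epsilon\,\ell^2)\,,\\
\epsilon\int_0^L\av{\beta v^2+\zeta I^2}\de t&=\av{\xi\cdot\cD\xi}+O(\epsilon\,\ell^2)\,,\\
\epsilon\int_0^Lu\av{I^2}\de t&\ge\frac1{2\epsilon}\av{\xi\cdot\cH\xi}-O(\epsilon\,\ell^2)\,.
\end{align*}
Take $K=\eta/(2\lambda\epsilon)$. By~\eqref{eq:coercive}, the errors proportional to $\av{|\xi|^2}$ can be absorbed into the quadratic form. Thus, for some $\lambda_\epsilon=\lambda-O(\sqrt\epsilon)$,
\[
\epsilon\,\mathcal B\le\av{p\cdot\xi-\lambda_\epsilon\,\xi\cdot\cN\xi}+O(\sqrt\epsilon)
\le\frac{\av{p\cdot\cN^{-1}p}}{4\lambda_\epsilon}+O(\sqrt\epsilon)\,.
\]
The last step holds for each realization, so $\xi$ and $F(0)$ need not be independent. The real and imaginary parts of $F(0)$ are uncorrelated with unit variance, so $\av{p\cdot\cN^{-1}p}=c^\dagger\cN^{-1}c$. Lemma~\ref{lem:matrix} now proves~\eqref{eq:block}.

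We sum~\eqref{eq:block} over consecutive blocks. The upper limits defining $P$ and $W$ may be taken along multiples of $L$, because the first integrand is nonnegative and the second is bounded.

Take first $\lambda=1$ and $\eta<1$. By~\eqref{eq:balance}, the sum of the $\mathcal B$'s is at least $(1-\eta)\int u\av{I^2}\de t$. Hence
\[
\limsup_{\epsilon\to0}\ \epsilon\Popt\le\frac{\Lambda+C_2/L}{4(1-\eta)}\,.
\]
Letting $L\to\infty$ and $\eta\to0$ proves~\eqref{eq:lossbound}.

Take next $\lambda=\eta=1/2$. By~\eqref{eq:balance}, the sum of the $\mathcal B$'s is at least $\frac12\int\av{fv}\de t$. Letting $L\to\infty$, we obtain
\begin{equation}\label{eq:Wbound}
\limsup_{\epsilon\to0}\ \epsilon\,\sup_uW[u]\le\Lambda\,.
\end{equation}

Finally, let $b'>0$ and $\beta',\zeta'\ge0$ be arbitrary. With $F$ constant in time, put $\tilde X(t)=\Re[Fe^{i\Omega t}y(t,s)]$. By~\eqref{eq:y}, $\tilde X$ is the response of the harvester with losses $(\beta+b,\zeta+b)$, under the same protocol, to a vibration of zero linewidth. Its mean absorbed power at time $t$ is $\Re g\cdot y(t,s)$, the same as in the original problem. Both of its losses are positive, and its damping rates are $\delta_n+b$. Applying~\eqref{eq:Wbound} to it, and using $P\le W$, gives the upper bound in~\eqref{eq:sandwich}. This completes the proof of Theorem~\ref{thm:explicit}.\qed

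\end{document}
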